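# A Reflection Proof of the Limit Theorem for Bandit Inference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit inference learning tests similarity on a data stream with a sum whose signs are chosen by a two-armed bandit strategy. Its limit theorem was obtained from a stochastic differential equation with discontinuous drift and derivative estimates for the associated transition kernel. This note gives a short elementary proof. The absolute value of the statistic lies within one step of the largest terminal sum of a sequence that does not involve the strategy. A reflection argument then gives the limit law of that maximum from the ordinary central limit theorem. The proof covers the null and alternative hypotheses and the online variance estimator. It also removes the monotonicity assumption on the test function and allows local alternatives.

## 1 Introduction

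Similarity tests ask whether an unknown parameter lies within a given margin of a target. For data arriving in batches, *BIL: Bandit Inference Learning for Online Representational Similarity Test* (Anonymous, n.d.; below, the BIL paper) proposes a statistic that adds or subtracts each new estimate according to the sign of the running total. Its main result, Theorem 3.1, approximates the statistic by an explicit non-normal law.

This law comes from the nonlinear central limit theorem of Chen & Epstein (2022) and the strategic central limit theorem of Chen et al. (2022). Related tests appear in Chen et al. (2023), Wang et al. (2025) and Chen et al. (2026). The proofs known to us follow the scheme summarized by Ulyanov (2024): build smooth functions from the anticipated limit, then make a Lindeberg replacement. In the BIL paper this requires a strong solution of $dY_s=\alpha\,\mathrm{sgn}(Y_s)\,ds+dB_s$, its explicit transition density, bounds on three derivatives of the resulting functions, Itô's formula and a summed Taylor expansion.

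Our argument draws on classical random walk theory. The recursion $u\mapsto|u+x|$ defines the reflected random walk (see Peigné & Woess, 2006), and the solution of $m\mapsto(m+x)^+$ as a maximum goes back to Lindley (1952). Ngo & Peigné (2019) prove an invariance principle for centered, integer-valued reflected walks by operator renewal theory. In their law of large numbers they bound the position after a reflection by the largest step, as we do. Related walks are treated with Skorokhod's map in Pilipenko (2026). The continuous-time counterpart of our reduction is due to Graversen & Shiryaev (2000).

The limit law of the maximum is also classical. See Erdős & Kac (1946) and Teicher (1973) for zero drift, and Harrison (1985) for the Brownian formula with drift. We prove it directly, using the familiar method of images.

The contribution is to show that these elementary ideas suffice for the bandit statistic:

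- A deterministic inequality removes the strategy (Lemma A.1).
- One reflection identity derives the limit law and its formula (Lemma A.2). Neither Brownian motion nor an invariance principle is used.
- The online variance estimator is handled even though it depends on the current batch (Lemma A.3).

Beyond basic facts on convergence, the proof quotes only Lindeberg's central limit theorem and Kolmogorov's maximal inequality.

## 2 Methodology

### 2.1 The Online Similarity Test

Batches $D_1,D_2,\dots$ arrive in order. From $D_b$ one computes an estimator $\widehat\theta_b$ of $\theta$ and an estimator $V_b\ge0$ of its variance. Given a target $c$ and a margin $d_0\ge0$, put $d=c-\theta$. The hypotheses are $\mathbf H_0:d\ge d_0$ and $\mathbf H_1:0<d<d_0$. Write

$$e_b=\widehat\theta_b-\theta,\qquad \widehat\sigma_b^2=\frac1b\sum_{j=1}^bV_j .$$

The BIL paper takes $\widehat\theta_b$ to be unbiased and $\widehat\sigma_b^2$ to be a valid estimator of $\sigma^2$. Its theorem lists no sampling assumptions, but its proof treats the rewards as independent and identically distributed with finite variance. We use the following explicit conditions, which include that setting.

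**(A1)** The batches are independent, $Ee_b=0$, and $B^{-1}\sum_{b\le B}Ee_b^2\to\sigma^2\in(0,\infty)$. For each $\varepsilon>0$,

$$\frac1B\sum_{b\le B}E\big[e_b^2;\,|e_b|>\varepsilon\sqrt B\big]\to0 .$$

**(A2)** $b^{-1}\sum_{j\le b}V_j\to\sigma^2$ almost surely.

Almost surely, only finitely many $\widehat\sigma_b$ vanish. We replace those by $1$ so that the statistic is defined.

### 2.2 The Bandit Statistic

Fix the number $B$ of batches and let $W_b=c-\widehat\theta_b$. Start from $T_0^\xi=0$. The strategy $\xi$ sets $(\widehat Z_b^\xi,\mu_b^\xi)=(W_b,d_0)$ if $T_{b-1}^\xi\le0$, and $(\widehat Z_b^\xi,\mu_b^\xi)=(-W_b,-d_0)$ otherwise. The statistic is

$$T_b^\xi=\frac1B\sum_{l=1}^b\widehat Z_l^\xi+\frac1{\sqrt B}\sum_{l=1}^b\frac{\widehat Z_l^\xi-\mu_l^\xi}{\widehat\sigma_l},\qquad1\le b\le B. \tag{1}$$

Introduce the steps

$$X_b=\frac{d_0-W_b}{\sqrt B\,\widehat\sigma_b}-\frac{W_b}B,$$

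which do not involve the strategy. If $T_{b-1}^\xi\le0$, then $T_b^\xi=T_{b-1}^\xi-X_b$. Otherwise $T_b^\xi=T_{b-1}^\xi+X_b$. In both cases

$$|T_b^\xi|=\big|\,|T_{b-1}^\xi|+X_b\,\big|. \tag{2}$$

The limit theorem concerns even functions, so (2) is all we need to know about the strategy.

### 2.3 Some Examples

**Example 2.1 (Identically distributed batches).** Suppose the batches are i.i.d. and $\widehat\theta_b$ is unbiased with variance $\sigma^2\in(0,\infty)$. Then (A1) holds by dominated convergence. By the strong law, (A2) is equivalent to $EV_1=\sigma^2$, and also to consistency of $\widehat\sigma_b^2$ in probability. Known variance is the case $V_b\equiv\sigma^2$.

**Example 2.2 (Unequal batch sizes).** Suppose the observations are i.i.d. with mean $\theta$, variance $v>0$ and finite fourth moment. Let the batch sizes $n_b\ge2$ satisfy $B^{-1}\sum_{b\le B}1/n_b\to q>0$. Take $\widehat\theta_b$ to be the batch mean and $V_b$ the unbiased sample variance divided by $n_b$. Since $Ee_b^4$ and $EV_b^2$ are bounded, (A1) and (A2) hold with $\sigma^2=vq$.

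## 3 Theoretical Results

### 3.1 Asymptotic Distribution of the Statistic

Let $\Phi$ be the standard normal distribution function. The law $\mathcal S(\kappa,0)$ has density

$$f^\kappa(y)=\frac1{\sqrt{2\pi}}e^{-(|y|-\kappa)^2/2}-\kappa e^{2\kappa|y|}\Phi(-|y|-\kappa).$$

If $\eta\sim\mathcal S(\kappa,0)$, then $|\eta|$ has distribution function

$$F_\kappa(x)=\Phi(x-\kappa)-e^{2\kappa x}\Phi(-x-\kappa),\qquad x\ge0. \tag{3}$$

Indeed, $F_\kappa(0)=0$, and the identity $\Phi'(x-\kappa)=e^{2\kappa x}\Phi'(x+\kappa)$ gives $F_\kappa'=2f^\kappa$.

**THEOREM 3.1** *Assume (A1) and (A2). Put*

$$\alpha_B=\frac{\sqrt B\,(d_0-d)}\sigma-d,\qquad\sigma_d=\sqrt{1+\frac{(d-d_0)^2}{\sigma^2}},$$

*and let $\eta_B\sim\mathcal S(\alpha_B,0)$. For every even continuous function $\varphi$ on $\mathbb R$ with a finite limit at infinity,*

$$\lim_{B\to\infty}\Big\{E\varphi(T_B^\xi)-E\varphi(\sigma_d\eta_B)\Big\}=0. \tag{4}$$

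*The conclusion also holds if $c$ and $d_0$ vary with $B$ in a bounded set.*

Theorem 3.1 of the BIL paper is the case in which $c$ and $d_0$ are fixed and $\varphi$ is monotone on $(0,\infty)$. The complete proof is in the Appendix.

### 3.2 Rejection Probabilities Under the Two Hypotheses

Fix $d_0$ and a level $\alpha\in(0,1)$. The test rejects when $|T_B^\xi|>z$, where $F_{-d_0}(z)=1-\alpha$.

**COROLLARY 3.1** *Under (A1) and (A2), for fixed $d$, the rejection probability tends to $0$, $\alpha$ or $1$ according as $d>d_0$, $d=d_0$ or $d<d_0$. If $c$ varies so that $\sqrt B(d_0-d)/\sigma\to r\in\mathbb R$, it tends to $1-F_{r-d_0}(z)$.*

Formula (3) agrees with equation (9) and Corollary 3.1 of the BIL paper. In its equation (8), $\alpha_B$ should read $-\alpha_B$ inside both occurrences of $\Phi$.

## 4 Discussion

The absolute bandit statistic is, up to one step, the largest sum over a final segment of the data. This explains the two terms in its limiting tail probability. One accounts for the full sum exceeding the level, and the other for a shorter final segment exceeding it when the full sum does not.

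The proof also shows that $\sigma_d$ plays no part in the limit. Along subsequences, either $\sigma_d\to1$, or both expectations in (4) tend to $\varphi(0)$, or both tend to $\varphi(\infty)$.

Identity (2) uses the fact that the two rewards are opposite, as they are throughout the BIL paper. We make no claim about the theorem of Chen et al. (2022) for two unrelated arms, or about optimality of the test.

## References

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript under double-blind review, n.d.

Zengjing Chen and Larry G. Epstein. A central limit theorem for sets of probability measures. *Stochastic Processes and their Applications*, 152:424–451, 2022.

Zengjing Chen, Shui Feng, and Guodong Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

Zengjing Chen, Xiaodong Yan, and Guodong Zhang. Strategic two-sample test via the two-armed bandit process. *Journal of the Royal Statistical Society, Series B*, 2023.

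Zengjing Chen, Ruihan Liu, and Jianfeng Yao. Testing the deviation of a high-dimensional mean. arXiv:2603.14431, 2026.

Paul Erdős and Mark Kac. On certain limit theorems of the theory of probability. *Bulletin of the American Mathematical Society*, 52:292–302, 1946.

Svend Erik Graversen and Albert N. Shiryaev. An extension of P. Lévy's distributional properties to the case of a Brownian motion with drift. *Bernoulli*, 6(4):615–620, 2000.

J. Michael Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

Dennis V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

Hoang-Long Ngo and Marc Peigné. Limit theorem for reflected random walks. arXiv:1910.01343, 2019.

Marc Peigné and Wolfgang Woess. On recurrence of reflected random walk on the half-line. arXiv:math/0612306, 2006.

Andrey Pilipenko. Functional limit theorems for perturbed random walks. arXiv:2609.17262, 2026.

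Henry Teicher. A classical limit theorem without invariance or reflection. *The Annals of Probability*, 1(4):702–704, 1973.

Vladimir V. Ulyanov. From classical to modern central limit theorems. arXiv:2405.19828, 2024.

Jinjuan Wang, Qianglin Wen, Yu Zhang, Xiaodong Yan, and Chengchun Shi. A two-armed bandit framework for A/B testing. arXiv:2507.18118, 2025.

## A Appendix

We use two textbook results.

- *Lindeberg's theorem.* Under (A1), $\sum_{b\le n}e_b/(\sigma\sqrt n)$ converges in law to $\mathcal N(0,1)$.
- *Kolmogorov's inequality.* A square-integrable martingale $(N_k)$ satisfies $P(\max_{k\le B}|N_k|\ge\varepsilon)\le EN_B^2/\varepsilon^2$ for $\varepsilon>0$.

Put $e_n^*=\max_{b\le n}|e_b|$. Since $E(e_n^*)^2\le\varepsilon^2n+\sum_{b\le n}E[e_b^2;|e_b|>\varepsilon\sqrt n]$ for every $\varepsilon>0$, (A1) gives

$$Ee_n^*=o(\sqrt n). \tag{5}$$

**Lemma A.1 (Removing the strategy).** *Let $m_b=\max_{0\le k\le b}\sum_{l=k+1}^bX_l$ and $\Delta=\max_{b\le B}|X_b|$. Then $m_b\le|T_b^\xi|\le m_b+\Delta$ for $0\le b\le B$.*

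**Proof:** We have $m_0=0$ and $m_b=\max(m_{b-1}+X_b,0)$. By (2),

$$\max\big(|T_{b-1}^\xi|+X_b,\,0\big)\le|T_b^\xi|\le\max\big(|T_{b-1}^\xi|+X_b,\,\Delta\big).$$

Both bounds follow by induction on $b$. ∎

**Lemma A.2 (Reflection).** *For $\kappa\in\mathbb R$, put*

$$U_k=\sum_{b=1}^k\Big(\frac{e_b}{\sigma\sqrt B}+\frac\kappa B\Big),\qquad M_B(\kappa)=\max_{0\le k\le B}(U_B-U_k).$$

*Then $P(M_B(\kappa)\le x)\to F_\kappa(x)$ for every $x>0$.*

**Proof:** Let $G=\{M_B(\kappa)>x\}$. This event contains $\{U_B>x\}$, whose probability tends to $1-\Phi(x-\kappa)$. It therefore suffices to show

$$P(G,\ U_B\le x)\to e^{2\kappa x}\Phi(-x-\kappa). \tag{6}$$

Take a continuous $h:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$, and set

$$g(y)=h(-y)-e^{-2\kappa y}h(y).$$

This function is bounded and uniformly continuous. For $t>0$, the density $p$ of $\mathcal N(\kappa t,t)$ satisfies $p(-y)=e^{-2\kappa y}p(y)$, so $g$ has mean zero under this law. The same holds for $t=0$, since $g(0)=0$.

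Whenever $B\to\infty$ and $k/B\to t$, the variable $U_k$ converges in law to $\mathcal N(\kappa t,t)$. This follows from Lindeberg's theorem if $t>0$, and from $EU_k^2\to0$ if $t=0$. Every sequence of ratios $k/B\in[0,1]$ has a convergent subsequence, so

$$\max_{0\le k\le B}|Eg(U_k)|\to0. \tag{7}$$

On $G$, let $\tau$ be the largest $k$ with $U_B-U_k>x$. Off $G$, put $\tau=\infty$. On $G$ we have $\tau<B$ and $U_\tau<U_B-x\le U_{\tau+1}$. Thus $U_B-x$ is within $e_B^*/(\sigma\sqrt B)+|\kappa|/B$ of $U_\tau$, and this bound tends to zero in probability by (5). The event $\{\tau=k\}$ depends only on $e_{k+1},\dots,e_B$, so it is independent of $U_k$. By (7),

$$E[g(U_B-x);G]=\sum_{k=0}^{B-1}P(\tau=k)\,Eg(U_k)+o(1)\to0 .$$

Since $h(U_B-x)$ vanishes off $G$, the definition of $g$ and the normal limit of $U_B$ give

$$E[h(x-U_B);G]\to\int_0^\infty h(y)e^{-2\kappa y}\Phi'(x+y-\kappa)\,dy=e^{2\kappa x}\int_0^\infty h(y)\Phi'(x+y+\kappa)\,dy .$$

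The left side differs from $P(G,U_B\le x)$ by at most

$$P(U_B\le x)-Eh(x-U_B)\to\int_0^\infty(1-h(y))\,\Phi'(x-y-\kappa)\,dy .$$

Letting $h$ increase to $1$ on $(0,\infty)$ proves (6). ∎

To connect the two lemmas, write $a_b=1/\widehat\sigma_b-1/\sigma$ and substitute $W_b=d-e_b$ in $X_b$:

$$X_b=\frac{e_b}{\sigma\sqrt B}+\frac{A_b}B+\rho_b,\qquad A_b=\frac{\sqrt B(d_0-d)}{\widehat\sigma_b}-d,\qquad\rho_b=\frac{e_ba_b}{\sqrt B}+\frac{e_b}B. \tag{8}$$

By (A2), almost surely $a_b\to0$ and $\widehat\sigma_b$ is bounded away from $0$ and $\infty$. Below, $K$ denotes an almost surely finite random variable that does not depend on the indices $b,j,B$ and may change from line to line.

**Lemma A.3 (Estimated variance).** *$\max_{k\le B}\big|\sum_{b\le k}\rho_b\big|\to0$ in probability.*

**Proof:** Let $\bar a_b$ be $a_b$ clipped to $[-1,1]$, with $\bar a_0=0$. Split

$$\rho_b=\frac{e_b(\bar a_{b-1}+B^{-1/2})}{\sqrt B}+\frac{e_b(a_b-\bar a_{b-1})}{\sqrt B}.$$

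The first terms are martingale differences with total variance at most

$$\frac2B\sum_{b\le B}Ee_b^2\,\Big(E\bar a_{b-1}^2+\frac1B\Big).$$

This tends to zero by (A1), because $E\bar a_b^2\to0$ by bounded convergence. Kolmogorov's inequality then controls their partial sums.

For the second terms, note that $\bar a_{b-1}=a_{b-1}$ and $\widehat\sigma_b^2-\widehat\sigma_{b-1}^2=(V_b-\widehat\sigma_{b-1}^2)/b$ for all large $b$. Hence $|a_b-\bar a_{b-1}|\le K(1+V_b)/b$ for all $b$. By (A2), the sum of $(1+V_b)/b$ over each block $2^{j-1}<b\le2^j$, $j\ge0$, is at most $K$. Therefore

$$\sum_{b\le B}|e_b|\,|a_b-\bar a_{b-1}|\le K\sum_{j\ge0:\ 2^j<2B}e_{2^j}^* .$$

The last sum has expectation $o(\sqrt B)$ by (5). After division by $\sqrt B$, the right side thus tends to zero in probability. ∎

**Proof of Theorem 3.1:** Put

$$\widetilde M_B=\max_{0\le k\le B}\sum_{b=k+1}^B\Big(\frac{e_b}{\sigma\sqrt B}+\frac{A_b}B\Big).$$

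We have $\Delta\le K(1+e_B^*)/\sqrt B$. Lemmas A.1 and A.3, with (5) and (8), give

$$\big|\,|T_B^\xi|-\widetilde M_B\big|\le\Delta+2\max_{k\le B}\Big|\sum_{b\le k}\rho_b\Big|\to0\quad\text{in probability}. \tag{9}$$

It suffices to prove (4) along subsequences on which $\alpha_B$ has a limit $\kappa\in[-\infty,\infty]$. Write $\delta_B=\sqrt B(d_0-d)=\sigma(\alpha_B+d)$. For fixed parameters, the three cases below are $d=d_0$, $d<d_0$ and $d>d_0$.

*Case 1: $\kappa$ is finite.* Then $\delta_B$ is bounded, so $\sigma_d\to1$. Since $A_b=\alpha_B+\delta_Ba_b$,

$$|\widetilde M_B-M_B(\kappa)|\le|\alpha_B-\kappa|+\frac{|\delta_B|}B\sum_{b\le B}|a_b|\to0\quad\text{almost surely}.$$

By (9) and Lemma A.2, $|T_B^\xi|$ converges in law to $F_\kappa$. By (3), so does $\sigma_d|\eta_B|$.

*Case 2: $\kappa=+\infty$.* Then $\delta_B\to\infty$, so $\min_{b\le B}A_b\to\infty$ almost surely. For each real $\lambda$, we thus have $\widetilde M_B\ge M_B(\lambda)$ with probability tending to one. For $x>0$, Lemma A.2 gives

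$$\limsup_BP(\widetilde M_B\le x)\le F_\lambda(x)\le\Phi(x-\lambda).$$

Letting $\lambda\to\infty$ and using (9), we get $|T_B^\xi|\to\infty$ in probability. The same bound on $F_{\alpha_B}$, with $\sigma_d\ge1$, gives $\sigma_d|\eta_B|\to\infty$ in probability.

*Case 3: $\kappa=-\infty$.* Now $\max_{b\le B}A_b\to-\infty$ almost surely, so $0\le\widetilde M_B\le M_B(\lambda)$ with probability tending to one. For $x>0$,

$$\limsup_BP(\widetilde M_B>x)\le1-F_\lambda(x)\le\Phi(\lambda-x)+e^{2\lambda x}.$$

Letting $\lambda\to-\infty$ and using (9), we get $|T_B^\xi|\to0$ in probability. The same bound on $1-F_{\alpha_B}$, with $\sigma_d$ bounded, gives $\sigma_d|\eta_B|\to0$ in probability.

In each case $|T_B^\xi|$ and $\sigma_d|\eta_B|$ have the same limit law on $[0,\infty]$. Since $\varphi$ is even and extends continuously to $[0,\infty]$, (4) follows. ∎

**Proof of Corollary 3.1:** In the four situations listed, $\alpha_B$ tends to $-\infty$, $-d_0$, $+\infty$ and $r-d_0$, respectively. The corresponding limit laws of $|T_B^\xi|$ were found above, and none has an atom at $z\in(0,\infty)$. ∎
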